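# Random Permutation Polygons: An $n\log n$ Law for Samples from Smooth, Uniformly Convex Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** As one planar $n$-point set turns once against another, their least-squares matching generically changes as many times as their permutation polygon has vertices. This number is at most $n(n-1)$. We ask what it records about the shapes from which the points are drawn. For independent samples from two smooth positive densities on bounded, smooth, uniformly convex domains, we prove that its expectation is $(\kappa+o(1))\,n\log n$. The constant $\kappa$ is the conformal distortion of the optimal transport map between the densities, averaged over position and rotation. It is at least $1$, equals $1$ for two uniform discs, and is given by an arithmetic–geometric mean for two uniform ellipses. The law is unchanged when one sample is replaced by an evenly spread deterministic set. Swaps of two partners form a vanishing share of the expected count.

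## 1 Introduction

Aligning two unlabeled planar point sets requires a rotation and a matching, each of which depends on the other. Bhattacharjee, Campbell and Shome [3] encode this problem in the *permutation polygon*, whose $V$ vertices supply an optimal matching for every rotation. They prove the sharp bound $V\le n(n-1)$, and their Rubix algorithm recovers the polygon from $2V$ assignment problems.

Sampled point sets stay far below this bound. The experiments of [3] suggest growth near $n^{1.24}$, with a prefactor that varies between families of inputs, and the average vertex count is left open there. We ask a more specific question: *which property of the two underlying shapes does the vertex count measure?* An explicit answer is not to be expected in advance, because every change of the matching is an exact tie that depends on the positions of individual points.

For smooth, uniformly convex shapes, the answer is the failure of the transport map between them to preserve angles. Each change of the matching passes partners around a closed curve, and rotation produces such a change at a rate proportional to a weighted area inside the curve. Area is the squared $L^2$ norm of an indicator function. We read this indicator from circulations of incompressible vector fields around the curve. Incompressible motions preserve the law of the sample, which gives an exact identity for the squared circulations. No description of the matching at the scale of individual points is needed.

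**Contributions.** For the densities described in the abstract: (i) We prove $\mathbb EV=\kappa n\log n+\mathcal O(n(\log n)^{47/48})$ with an explicit $\kappa$ (Section 5). (ii) We show that $\kappa\ge1$, characterize equality, and evaluate $\kappa$ for ellipses (Section 6.1). (iii) We bound the expected number of swaps by $\mathcal O(n(\log n)^{7/8})$ and give a lower bound on the expected number of cycles that enclose at least $n^\beta$ points (Section 6.2). The longer proofs are given in full in Appendix A.

## 2 Related Work

**Counting optimal matchings.** Zikan [22] sweeps through the optimal matchings as the rotation varies. The bound of [3], which answers a question of Rote, is also the best earlier bound on $\mathbb EV$ that we know for these samples. We use that bound to discard rare samples, and we use the power-diagram description of a transition from [3]. Counting polygon edges through the density of ties is a Kac–Rice argument, familiar from the shadow bounds of Borgwardt [4] and Spielman–Teng [19].

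**Random Euclidean matching.** Ajtai, Komlós and Tusnády [1] found the logarithmic factor in the planar matching cost. Its coefficient for squared distances was predicted by Caracciolo et al. [9] and proved by Ambrosio, Stra and Trevisan [2]. Xu [21] treats distinct densities, where the coefficient is a different integral of the Jacobian of the transport map. The diagram obtained by freeing one sample point, which we use in Lemma 6, also appears in [21]. These results concern the cost at a fixed pose. Cycles created by forbidding one matched pair were studied numerically in [8].

**Sum rules and regularity.** Our identity for squared circulations is an analogue of the statistical tilt symmetry of disordered elastic systems [18], which constrains moments of ground-state jumps [15]. Lemma 4 follows the stability argument of [17] and the idea of the $L^\infty$ estimate of [5]. Lemma 5 is a large-scale regularity statement of the kind introduced by Goldman, Huesmann and Otto [14]. We prove the version we need by Caffarelli's perturbation method [6].

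## 3 Notation and Preliminaries

**The polygon.** For $X=(x_i)$ and $Y=(y_j)$ in $\mathbb C^n$, let $z_\sigma=\sum_i\bar x_iy_{\sigma(i)}$ and $\mathcal P=\operatorname{conv}\{z_\sigma:\sigma\in S_n\}$. Its number of vertices is $V$. A matching is *optimal at angle* $\theta$ if it maximizes $\operatorname{Re}(e^{\mathrm i\theta}z_\sigma)=\sum_ix_i\cdot R_\theta y_{\sigma(i)}$, where $R_\theta$ is the rotation by $\theta$. Centering the sets only translates $\mathcal P$. The input is *generic* if the $z_\sigma$ are distinct and no three are collinear. For $n\ge3$, the $V$ edges $e$ then correspond to the angles $\theta_e$ at which two matchings are optimal.

**Shapes.** A *shape* is a probability density that is smooth and positive on the closure of a bounded convex planar domain whose boundary is smooth with positive curvature. Fix shapes $\rho$ on $\Omega$ and $\rho'$ on $\Omega'$. The optimal transport map for squared distance from $\rho$ to the rotation of $\rho'$ by $\theta$ is the gradient of a convex function $\phi_\theta$. By [7, 10, 20], $\nabla\phi_\theta$ is a smooth diffeomorphism between the closed domains and $A_\theta=D^2\phi_\theta$ is uniformly positive definite. These estimates are uniform in $\theta$, since rotation preserves the bounds on the data.

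**Transport distances.** We write $W_p(X,\rho)$ for the $p$-Wasserstein distance between $\frac1n\sum_i\delta_{x_i}$ and $\rho$. García Trillos and Slepčev [12, Theorem 1.1], extending [16], prove that for large enough $C_0$ an independent sample from $\rho$ satisfies
$$W_\infty(X,\rho)\le\delta:=C_0\,n^{-1/2}(\log n)^{3/4}\tag{1}$$
with probability $1-\mathcal O(n^{-4})$. We call $X$ *good* if (1) holds.

**Further conventions.** Logarithms are natural and $n$ is large. Constants $c,C>0$ depend on the shapes and $C_0$, but not on $n,\theta,X,Y$. We set $J=R_{\pi/2}$, $x\times y=Jx\cdot y$, and $d(x)=\operatorname{dist}(x,\partial\Omega)$ for $x\in\Omega$. Area is $|\cdot|$ and length is $\mathcal H^1$. The Hessian of a convex piecewise affine function $\varphi$ is a measure on its *creases*, with density $ww^\top/|w|$ where the gradient jumps by $w$. For bounded open convex $Z$ and any vector $p$, the divergence theorem gives
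$$\Delta\varphi(Z)\le\mathcal H^1(\partial Z)\,\sup_Z|\nabla\varphi-p|.\tag{2}$$

## 4 Problem Formulation

The points of $X$ are independent with density $\rho$. We call a set $Y$ of $n$ distinct points of $\Omega'$ *evenly spread* if

- **(Y1)** $W_\infty(Y,\rho')\le\delta$;
- **(Y2)** for $k\ge n^{1/4}$, every polygonal path through $k+1$ distinct points of $Y$ has length at least $k/(C_0\sqrt n)$.

Both conditions persist when $C_0$ increases. Condition (Y2) holds, for example, when the points are $1/(C_0\sqrt n)$-separated.

For large $C_0$, an independent sample from $\rho'$ is evenly spread with probability $1-\mathcal O(n^{-4})$. Indeed, (Y1) is (1). With $\Lambda=k/(C_0\sqrt n)$, the expected number of $k$-step paths that violate (Y2) is at most
$$n^{k+1}\,\frac{(2\pi\|\rho'\|_\infty\Lambda^2)^k}{(2k)!}\le n2^{-k}.$$

We seek the growth of $\mathbb EV$. It is governed by the *mean distortion*
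$$\kappa=\frac1{2\pi}\int_0^{2\pi}\!\!\int_\Omega\frac{\operatorname{tr}A_\theta(x)}{2\sqrt{\det A_\theta(x)}}\,\rho(x)\,dx\,d\theta.\tag{3}$$
The fraction is the arithmetic mean of the two principal stretches of the transport map, divided by their geometric mean.

## 5 A Sharp $n\log n$ Law

**Theorem 1.** *Let $\rho,\rho'$ be shapes and let $X$ consist of $n$ independent samples from $\rho$. Let $Y$ be either a deterministic evenly spread set or $n$ further independent samples from $\rho'$. Then*
$$\mathbb EV=\kappa\,n\log n+\mathcal O\big(n(\log n)^{47/48}\big).$$

Since $V\le n(n-1)$ [3], samples $Y$ that are not evenly spread contribute $\mathcal O(1)$. We therefore fix an evenly spread $Y$. At a given angle, $y_j$, $\rho'$ and $\Omega'$ denote the rotated objects, and we drop $\theta$ from $\phi$ and $A$. The proof uses a fine scale $r$, a boundary scale $b$ and an accuracy $\varepsilon$:
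$$r=n^{-1/2}(\log n)^{7/8},\qquad b=\sqrt r,\qquad\varepsilon=(\log n)^{-1/48}.$$
Thus $\delta/r=C_0\varepsilon^6$ and $\sqrt\delta=o(b)$.

### 5.1 The Transition Measure

The vectors $y_\sigma=(y_{\sigma(i)})_i\in\mathbb R^{2n}$ are distinct and lie on a sphere, so no three are collinear. Triple ties therefore have codimension two. Almost every $X$ is also generic. Otherwise the ratio of two differences among three correlations would be a real holomorphic function of $\bar X$. It would then be constant, and three of the $y_\sigma$ would be collinear.

A *transition* is a configuration $X\in\Omega^n$ with exactly two optimal matchings $\sigma,\tau$. Put $w=y_\tau-y_\sigma$ and, for a vector field $v$,
$$\chi=\sum_ix_i\times w_i,\qquad\mathcal C(v)=\sum_iv(x_i)\cdot w_i.$$
We order $\sigma,\tau$ so that $\chi\ge0$. Then $\chi=|z_\tau-z_\sigma|$ is the length of an edge of $\mathcal P$. We call $\mathcal C(v)$ the *circulation* of $v$. The transitions of one pair lie in the hyperplane $w^\perp$. Let $\mu_\theta$ be the measure on all transitions with surface density $|w|^{-1}\prod_i\rho(x_i)$.

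**Lemma 2 (counting formula and sum rule).** *For measurable $f\ge0$,*
$$\mathbb E\sum_ef(\theta_e,X)=\int_0^{2\pi}\!\!\int f\chi\,d\mu_\theta\,d\theta.\tag{4}$$
*If $v$ is smooth on $\overline\Omega$, tangent to $\partial\Omega$, and $\operatorname{div}(\rho v)=0$, then, with $\sigma$ the optimal matching of $X$,*
$$\int\mathcal C(v)^2d\mu_\theta=n\int_\Omega\rho\,v\cdot Av\;-\;\mathbb E\sum_i(Dv\,v)(x_i)\cdot\big(y_{\sigma(i)}-\nabla\phi(x_i)\big).\tag{5}$$

*Proof.* For a fixed pair, $w$ rotates with $\theta$ in a fixed plane of $\mathbb R^{2n}$. The projection of $X\in w^\perp$ onto this plane has length $\chi/|w|$. Polar coordinates in the plane give (4).

Put $\mathbf v(X)=(v(x_i))_i$. On the convex set where $\sigma$ is optimal, apply the divergence theorem to $(\mathbf v\cdot y_\sigma)\,\mathbf v\prod_i\rho(x_i)$, and sum over $\sigma$. There is no flux through $\partial(\Omega^n)$. On a common wall, the outward normal from the region of $\sigma$ is $w/|w|$, so the two fluxes add to $-(\mathbf v\cdot w)^2d\mu_\theta$. Hence
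$$\int\mathcal C(v)^2d\mu_\theta=-\mathbb E\sum_i(Dv\,v)(x_i)\cdot y_{\sigma(i)}.$$
Integration by parts gives $-\int\rho\,(Dv\,v)\cdot\nabla\phi=\int\rho\,v\cdot Av$, which proves (5). ∎

Since $\chi>0$ almost everywhere, the same polar coordinates show that nongeneric transitions are null for $d\mu_\theta\,d\theta$, and we discard them. Let $\mu$ be the restriction of $d\mu_\theta\,d\theta$ to good $X$. By (1), (4) and $V\le n^2$,
$$\iint_{X\text{ not good}}\chi\,d\mu_\theta\,d\theta=\mathcal O(n^{-2}),\qquad\mathbb EV=\int\chi\,d\mu+\mathcal O(n^{-2}).\tag{6}$$

### 5.2 Geometry of a Transition

We use the following facts from [3] (the cycle-transition lemma, and Steps 2 and 4 in the proof of the jump lemma).

- There is a maximum $\varphi$ of affine functions with slopes $y_1,\dots,y_n$ such that $\partial\varphi(x_i)=[y_{\sigma(i)},y_{\tau(i)}]$ for every $i$.
- The nonzero steps $w_i$, from $y_{\sigma(i)}$ to $y_{\tau(i)}$, form one cycle $\Gamma$. It is a simple counterclockwise polygon, or a doubly traversed segment for a swap.
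- The subdifferentials of $\varphi$ subdivide $\operatorname{conv}Y$, and $\Gamma$ follows edges of this subdivision.
- Each face $F$ equals $\partial\varphi(p_F)$ for one point $p_F$. The crease dual to a counterclockwise side $w'$ of $F$ leaves $p_F$ in direction $-Jw'$.

The *inside* and *outside* of $\Gamma$ are open, and a swap has empty inside. Let $I$ count the points of $Y$ inside $\Gamma$. The next lemma extends the orientation computation of [3] to arbitrary vector fields.

**Lemma 3 (Stokes formula).** *There is a matrix measure $0\le M\le D^2\varphi$, supported in $\Omega$, such that for smooth $v$*
$$\mathcal C(v)=-\int\operatorname{tr}(Dv\,J\,dM),\qquad\chi=\operatorname{tr}M(\Omega).\tag{7}$$
*If $\partial\varphi(Z)$ is inside $\Gamma$, then $M=D^2\varphi$ on $Z$. If it is outside, then $M=0$ on $Z$.*

*Proof.* Suppose that $\Gamma$ is not a swap. Sum the identity $\sum_{w'\in\partial F}v(p_F)\cdot w'=0$ over the enclosed faces. With $F_i$ the face to the left of $w_i\ne0$, this gives
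$$\mathcal C(v)=\sum_i\big(v(x_i)-v(p_{F_i})\big)\cdot w_i+\sum_{w'}\big(v(p_{F'})-v(p_F)\big)\cdot w'.$$
The last sum runs over the edges between two enclosed faces, with $F$ on the left. Each term is the integral of $-\operatorname{tr}(Dv\,J\,D^2\varphi)$ along a segment of a crease. Let $M$ be the restriction of $D^2\varphi$ to these segments.

The segments leave each $p_F$ in directions that positively span the plane, so no $p_F$ is extreme in their convex hull. They therefore lie in $\operatorname{conv}X\subset\Omega$. For a swap, use the segment joining the two points $x_i$ involved; its orientation is correct because $\chi>0$. Taking $v(x)=Jx$ gives the second formula. The last two claims follow from the construction. ∎

### 5.3 Potentials and Cycle Lengths

We next compare $\varphi$ with $\phi$, first everywhere and then more finely away from $\partial\Omega$.

**Lemma 4 (displacement).** *Let $X\in\Omega^n$ satisfy $W_2(X,\rho)\le2\delta$, and let $\sigma$ be optimal. Then $\sum_i|y_{\sigma(i)}-\nabla\phi(x_i)|^2\le Cn\delta^2$. Moreover, $|y-\nabla\phi(x)|\le C\sqrt\delta$ for every matched pair $(x,y)$ and, at a transition, for all $x\in\Omega$ and $y\in\partial\varphi(x)$.*

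**Lemma 5 (flatness).** *Fix $K\ge1$. At a good transition, every $z$ with $d(z)\ge b/2$ has a vector $p_z$ such that*
$$|y-p_z-A(z)(x-z)|\le C_K\,\varepsilon r\qquad\text{for }|x-z|\le Kr,\ y\in\partial\varphi(x).$$

*Proof sketch.* Uniform convexity of $\phi$ gives the mean-square bound, and monotonicity makes it uniform. For Lemma 5, we compare $\varphi$ with Monge–Ampère solutions on discs that shrink from scale $b$ to scale $r$. The full proofs are in Appendices A.1 and A.2.

The remaining errors come from a neighborhood of $\Gamma$ and from the layer along $\partial\Omega$. To measure them, define
$$\ell(Z)=\sum_{i:\,x_i\in Z}|w_i|,\qquad\mathcal E=r\,\ell(\Omega)+b\,\ell(\{d<C_2b\}),$$
where the constant $C_2$ is fixed in Appendix A.5.

**Lemma 6 (length).** $\int\mathcal E\,d\mu\le Cn(\log n)^{7/8}$.

*Proof sketch.* With all other points fixed, the transitions that involve $x_1$ are the creases of a convex function of $x_1$. Their total length is controlled by (2) and (Y2). Appendix A.3 gives the proof.

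### 5.4 The Area Argument

Put $\widetilde A=\rho^{-1}JAJ^\top$ and $\mathcal L\psi=-\operatorname{div}(\widetilde A\nabla\psi)$. If $\psi$ is smooth and vanishes on $\partial\Omega$, then $v=\rho^{-1}J^\top\nabla\psi$ satisfies the hypotheses of (5). The columns of $JA$ are divergence-free, so
$$-\operatorname{tr}(Dv\,JA)=\mathcal L\psi,\qquad\int\rho\,v\cdot Av=\int\psi\,\mathcal L\psi.\tag{8}$$
In view of (7), concentrating $\mathcal L\psi$ on a small square makes $\mathcal C(v)$ a test of whether $\Gamma$ encloses the image of that square.

For a multiple $s\le1$ of $r$, let $\mathcal Q_s$ consist of the half-open squares of the $s$-grid that lie in $\{d\ge\max(10b,4s)\}$. Fix a smooth probability density with compact support in the open unit square. For $Q\in\mathcal Q_r$, let $g_Q$ be this density rescaled to $Q$. For $Q\in\mathcal Q_s$, let $g_Q$ be the average over its $r$-squares. Solve $\mathcal L\psi_Q=g_Q$ with zero boundary values, and let $v_Q$ be the associated field. With $\alpha_Q$ the value of $\operatorname{tr}A$ at the center of $Q$, set
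$$T_s=\sum_{Q\in\mathcal Q_s}s^2\alpha_Q\,\mathcal C(v_Q)^2.$$

**Proposition 7 (circulations detect the inside).** *At a good transition, there are $f_Q\in\{0,1\}$, $Q\in\mathcal Q_r$, with*
$$\sum r^2\big(\mathcal C(v_Q)-f_Q\big)^2\le C(\varepsilon^2\chi+\mathcal E),\tag{9}$$
$$\Big|\chi-\sum r^2\alpha_Qf_Q\Big|\le C(\varepsilon\chi+\mathcal E),\qquad\sum r^2f_Q\le C\min\{\chi,\,I/n\}.\tag{10}$$

*Proof sketch.* On a square whose image stays away from $\Gamma$, the measure $M$ is zero or close to $A\,dx$. The other squares carry mass $\mathcal O(\mathcal E)$. An $H^2$ estimate for $\mathcal L$ turns this into (9). The full proof is in Appendices A.4 and A.5.

**Lemma 8 (total squared circulation).** $\int T_s\,d\mu=2\kappa n\log(1/s)+\mathcal O(n\sqrt{\log n})$.

*Proof sketch.* We sum (5) over the squares. The main term is the logarithmic singularity of the Green function of $\mathcal L$, whose coefficient is $\rho/(2\pi\sqrt{\det A})$. Appendix A.6 gives the computation and bounds the remainder.

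### 5.5 The Sharp Law

*Proof of Theorem 1.* Since $f_Q^2=f_Q$,
$$|\mathcal C(v_Q)^2-f_Q|\le\varepsilon f_Q+\frac2\varepsilon\big(\mathcal C(v_Q)-f_Q\big)^2.$$
Proposition 7 therefore gives, at every good transition,
$$|T_r-\chi|\le C(\varepsilon\chi+\mathcal E/\varepsilon).\tag{11}$$
Integrate against $\mu$, and apply (6) and Lemmas 6 and 8. Because $2\log(1/r)=\log n+\mathcal O(\log\log n)$, we obtain
$$|\mathbb EV-\kappa n\log n|\le C\varepsilon\,\mathbb EV+Cn(\log n)^{43/48}.$$
This first gives $\mathbb EV=\mathcal O(n\log n)$ and then the theorem. ∎

## 6 Consequences

By [3], full reconstruction takes $2V$ assignments of $\mathcal O(n^3)$ operations each. Under the assumptions of Theorem 1, Rubix thus uses $(2\kappa+o(1))n\log n$ assignments and $\mathcal O(n^4\log n)$ arithmetic operations in expectation.

### 6.1 The Constant

**Corollary 9.** *For any two shapes, $\kappa\ge1$. Equality holds exactly when $\rho$ is radially symmetric about some point and $\rho'$ is a translated and dilated copy of it. For uniform densities on ellipses with axis ratios $p$ and $q$,*
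$$\kappa=\frac{(p+q)(pq+1)}{2\sqrt{pq}\;\operatorname{AGM}(pq+1,\,p+q)},$$
*where $\operatorname{AGM}$ is the arithmetic–geometric mean. In particular, two uniform discs give $\mathbb EV\sim n\log n$.*

*Proof.* The fraction in (3) is at least $1$, with equality only for scalar $A_\theta$. A Hessian that is scalar everywhere is constant. Thus $\kappa=1$ exactly when almost every rotation of $\rho'$, and hence every rotation, is a translated and dilated copy of $\rho$. Centering both densities and normalizing their second moments gives the stated condition.

For ellipses, dilate so that the covariance matrices $S,S'$ have determinant one; this does not change (3). The transport map is affine, with $ASA=S'$. The Cayley–Hamilton identity for $AS$ gives
$$A=\frac{S'+S^{-1}}{\sqrt{2+\operatorname{tr}SS'}},\qquad\det A=1.$$
Measuring $\theta$ from the position where the major axes agree, we get
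$$\frac{\operatorname{tr}A}2=\frac{(p+q)(pq+1)}{2\sqrt{pq}\,\sqrt{(pq+1)^2\cos^2\theta+(p+q)^2\sin^2\theta}}.$$
Gauss's integral for the AGM gives the average over $\theta$. ∎

### 6.2 Sizes of the Cycles

Generic worst-case inputs have only swaps [3]. Sampled shapes behave in the opposite way.

**Theorem 10.** *Under the assumptions of Theorem 1, the expected number of edges with $I<\log n$, which include all swaps, is $\mathcal O(n(\log n)^{7/8})$. For fixed $0<\beta<1$, the expected number with $I\ge n^\beta$ is at least $(1-\beta-o(1))\,\kappa n\log n$.*

*Proof.* Consider a good transition. Since $nr^2=(\log n)^{7/4}$, the condition $I<\log n$ forces all $f_Q$ to vanish by (10). Then $\chi\le C\mathcal E$, and (4), (6) and Lemma 6 give the first claim.

Let $s$ be a multiple of $r$ nearest to $n^{-(1-\beta)/2}\log n$. Jensen's inequality gives $T_s\le(1+Cs)T_r$. If $I<n^\beta$, then by (10) the mean of the $f_Q$ over any square of $\mathcal Q_s$ is at most $C(\log n)^{-2}$. In that case (9), (10) and Jensen's inequality give $T_s\le C(\varepsilon^2\chi+\mathcal E)$. Together with (11), this shows that in all cases
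$$T_s\le\chi\,\mathbf 1_{\{I\ge n^\beta\}}+C(\varepsilon\chi+\mathcal E/\varepsilon).$$
Integrate, and apply (4), Theorem 1 and Lemmas 6 and 8. ∎

## 7 Conclusion

For samples from smooth, uniformly convex shapes, the permutation polygon has $(\kappa+o(1))n\log n$ vertices on average, and $\kappa$ is the mean conformal distortion of the transport maps. The log–log slope of $n\log n$ between $n=20$ and $n=200$ is $1.25$. This may explain the exponents $1.20$–$1.30$ measured in [3], although most families tested there lie outside our assumptions.

**Limitations.** We determine the expectation of $V$ and do not prove concentration. The theorem does not cover Gaussian densities, domains with corners, nonconvex domains or noisy copies of one sample. The error exponent is not optimized, and the second part of Theorem 10 is only a lower bound.

**Open directions.** We conjecture that this lower bound is sharp, so that $\log I/\log n$ is asymptotically uniform on $[0,1]$ over the edges. We also expect $V/(n\log n)\to\kappa$ in probability.

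## Appendix A: Proofs of the Estimates

### A.1 Displacement

*Proof of Lemma 4.* Let $\phi^*$ be the Legendre transform of $\phi$. On $\Omega\times\Omega'$, the gap $\phi(x)+\phi^*(y)-x\cdot y$ is comparable to $|y-\nabla\phi(x)|^2$. The optimal matching minimizes its mean among all couplings of the two empirical measures. Coupling $X$ to $\rho$, applying $\nabla\phi$, and coupling $\rho'$ to $Y$ gives mean at most $C\delta^2$. This proves the first claim.

Every pair $(x,y)$ in the second claim satisfies $(x_i-x)\cdot(y_{\sigma(i)}-y)\ge0$ for all $i$. Write $y=\nabla\phi(x')$, $h=|x'-x|$ and $m=(x+x')/2$. Uniform convexity gives $(m-x)\cdot(\nabla\phi(m)-y)\le-ch^2$. Hence no matched pair lies within $c'h$ of $(m,\nabla\phi(m))$.

Couple a uniform index $i$ to $\xi\sim\rho$ with $\mathbb E|\xi-x_i|^2\le4\delta^2$. For small $c''$, the event $|\xi-m|\le c''h$ has probability at least $ch^2$. On this event,
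$$|\xi-x_i|+|y_{\sigma(i)}-\nabla\phi(x_i)|\ge ch.$$
Taking second moments gives $h^4\le C\delta^2$. ∎

### A.2 Flatness

We use two classical facts [11]. On a disc, $\det D^2u=\lambda>0$ has a unique convex Alexandrov solution with given continuous boundary values, and the comparison principle holds. In the plane, this solution is smooth inside, with interior bounds on all derivatives that depend only on $\sup|u|$ and on upper and lower bounds for $\lambda$.

*Proof of Lemma 5.* Let $\lambda=\det A(z)=\rho(z)/\rho'(\nabla\phi(z))$ and $r\le s\le c_0b$, with $c_0$ small. Suppose that a quadratic polynomial $P$ satisfies
$$\det D^2P=\lambda,\qquad|D^2P-A(z)|\le c,\qquad|\varphi-P|\le\gamma s^2\ \text{ on }B(z,2s),\qquad\gamma\le1.$$
We improve this approximation on a smaller disc.

**Step 1: Rescaling.** Subtract the tangent plane of $P$ at $z$ from $P$ and $\varphi$. Move $z$ to the origin, divide lengths by $s$, and divide function values by $s^2$. Then $\varphi$ is $C$-Lipschitz on the unit disc $B_1$. Put $h=\delta/s$ and $\eta=h^{1/3}$, and note that $b=o(\eta)$.

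By Lemma 4, bounded slopes in the new coordinates correspond to points within $C(s+\sqrt\delta)$ of $\nabla\phi(z)$. For small $c_0$, these points lie in $\Omega'$. Both densities are thus constant up to factors $1+\mathcal O(b)$ on the sets used below.

By (1) and (Y1), there are coupled random points $\xi,x,y,\zeta$, with $\xi$ and $\zeta$ following the rescaled laws $\rho$ and $\rho'$, such that
$$y\in\partial\varphi(x),\qquad|\xi-x|\le h,\qquad|\zeta-y|\le h.$$

**Step 2: Barriers.** Let $u$ and $u_\pm$ solve the Monge–Ampère equation on $B_1$ with right sides $\lambda$ and $\lambda(1\pm\eta)^2$ and boundary values $\varphi$. Comparison gives
$$u_-+\eta\sqrt\lambda\,(|\cdot|^2-1)\le u_+\le u\le u_-.$$
The three solutions are convex, lie above the Lipschitz function $\varphi+C(|\cdot|^2-1)$, and agree with it on $\partial B_1$. They are therefore $C$-Lipschitz. Extend $u_+-\varphi$ and $\varphi-u_-$ by zero outside $B_1$.

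**Step 3: Level sets.** Let $E_t=\{u_+-\varphi>t\}$ with $t\ge Ch$. Suppose that $\zeta=\nabla u_+(x_0)$ for some $x_0\in E_t$. The convex function $x'\mapsto\varphi(x')-y\cdot x'$ is minimal at $x$. For $x'\in[x_0,x]\cap\overline{B}_1$, it follows that
$$(u_+-\varphi)(x')\ge(u_+-\varphi)(x_0)+(\zeta-y)\cdot(x'-x_0)>t-2h.$$
The segment therefore cannot reach $\partial B_1$. Thus $x\in E_{t-2h}$ and $\xi\in E_{t-Ch}$. Comparing the probabilities of the events $\zeta\in\nabla u_+(E_t)$ and $\xi\in E_{t-Ch}$ gives
$$(1+\eta)|E_t|\le|E_{t-Ch}|.\tag{A.1}$$

Now let $E_t=\{\varphi-u_->t\}$ and suppose that $\xi\in E_t$, so that $x\in B_1$. Let $x_0$ minimize $u_-(x')-\zeta\cdot x'$ on $\overline B_1$. Then
$$(\varphi-u_-)(x_0)\ge(\varphi-u_-)(x)+(y-\zeta)\cdot(x_0-x)>t-Ch.$$
Hence $x_0$ is interior and $\zeta\in\nabla u_-(E_{t-Ch})$. Comparing probabilities again gives (A.1).

In either case, let $m$ be the maximum of the difference. If $m>Ch$, the Lipschitz bound gives $|E_{m-Ch}|\ge ch^2$. Iterating (A.1) and using $|E_0|\le\pi$ yields $m\le Ch\log(1/h)/\eta\le C\eta$. With Step 2, we obtain $|\varphi-u|\le C\eta$ on $B_1$.

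**Step 4: Iteration.** The difference $u-P$ solves the linear equation
$$\operatorname{tr}\big(\operatorname{cof}(D^2u+D^2P)\,D^2(u-P)\big)=0,$$
which is uniformly elliptic with uniformly smooth coefficients on $B_{3/4}$. Hence $\|u-P\|_{C^3(B_{1/2})}\le C(\gamma+\eta)$.

Let $P'$ be the quadratic Taylor polynomial of $u$ at $0$. Then $\det D^2P'=\lambda$ and $|D^2P'-D^2P|\le C(\gamma+\eta)$. For a small fixed $\vartheta$, it approximates $\varphi$ at scale $\vartheta s$ with
$$\gamma'\le C\vartheta(\gamma+\eta)+C\vartheta^{-2}\eta\le\gamma/2+C\eta.$$

Start from the largest scale $s_0=Kr\vartheta^{-k}\le c_0b$. Take for $P$ the quadratic Taylor polynomial of $\phi$ at $z$, shifted to agree with $\varphi(z)$. Lemma 4 gives $\gamma_0\le C(\sqrt\delta/b+b)\le C\varepsilon^3$. The values of $\eta$ down to scale $Kr$ sum to at most $C(\delta/r)^{1/3}\le C\varepsilon^2$. The same bound then holds for the sum of the values of $\gamma$ and for the total change of $D^2P$, so the hypotheses persist.

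In the original coordinates, we obtain a quadratic $P$ with $D^2P=A(z)$ and $|\varphi-P|\le C_K\varepsilon^2r^2$ on $B(z,2Kr)$. Bounding subgradients by difference quotients with step $\varepsilon r$ proves the lemma, with $p_z=\nabla P(z)$. ∎

### A.3 Cycle Lengths

*Proof of Lemma 6.* Let $Z=B(z,b)\cap\Omega$ with $z\in\Omega$. We show that
$$\int\ell(Z)\,d\mu\le Cn^{3/2}b^2.\tag{A.2}$$
The domain is covered by $Cb^{-2}$ such sets and the boundary layer by $Cb^{-1}$. Hence (A.2) gives $\int\mathcal E\,d\mu\le Cn^{3/2}(r+b^2)$, which is the claim.

Fix $\theta$ and $x_2,\dots,x_n$. The optimal score is a convex piecewise affine function $\varphi_1$ of $x_1$, whose gradient is the partner of $x_1$. Let $\Sigma$ be the union of its creases in $Z$. A transition with $w_1\ne0$ and $x_1\in Z$ has $x_1\in\Sigma$, and on these transitions
$$|w_1|\,d\mu_\theta=\prod_i\rho(x_i)\;d\mathcal H^1(x_1)\,dx_2\cdots dx_n.$$
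By symmetry in the $n$ points, it suffices to prove $\mathcal H^1(\Sigma)\le C\sqrt n\,b^2$ whenever some position of $x_1$ makes $X$ good.

In that case, every position of $x_1$ gives $W_2(X,\rho)\le\delta+C/\sqrt n\le2\delta$. Lemma 4 and (2) then give $\Delta\varphi_1(Z)\le Cb^2$.

Suppose that a horizontal line crosses $\Sigma$ transversally $k$ times. Along it, $\nabla\varphi_1$ visits $k+1$ points of $Y$, which are distinct because the cells of $\varphi_1$ are convex. If this path has length $\Lambda$, then (Y2) gives $k\le n^{1/4}+C_0\sqrt n\,\Lambda$. The integral of $\Lambda$ over all horizontal lines is at most $\Delta\varphi_1(Z)$. Adding the same estimate for vertical lines gives
$$\mathcal H^1(\Sigma)\le C(bn^{1/4}+\sqrt n\,b^2)\le C\sqrt n\,b^2.\qquad∎$$

### A.4 Smoothness of the Test Fields

A *bulk square* is a square of the $r$-grid that meets $\{d\ge b\}$. Cut the rest of $\Omega$ into *boundary pieces* by the $b$-grid. For a set $Z$ of this partition, let $s_Z=r$ or $s_Z=b$, respectively.

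**Lemma A.1.** *Let $\sum_{Q\in\mathcal Q_r}r^2a_Q^2=1$, $v=\sum r^2a_Qv_Q$, and $N_Z=\sup_Z|Dv|+s_Z\sup_Z|D^2v|$. Then*
$$\sum_Zs_Z^2N_Z^2\le C,\qquad\sup|Dv|\le C/r,\qquad\sup|v|\le C\sqrt{\log n}.$$

*Proof.* The function $\psi=\sum r^2a_Q\psi_Q$ has $\|\mathcal L\psi\|_{L^2}\le C$, so $\|\psi\|_{H^2(\Omega)}\le C$ [13, Theorem 8.12].

For a bulk square, let $Z^+$ be the concentric disc of radius $2r$. A boundary piece lies in $B(z,3b)$ for some $z\in\partial\Omega$. For it, let $Z^+=B(z,6b)\cap\Omega$, on which $\mathcal L\psi=0$. Put $H_Z=\|\psi\|_{H^2(Z^+)}$.

In both cases there is a function $l$, with derivatives of each positive order bounded by $CH_Z/s_Z$, such that
$$\|\psi-l\|_{L^2(Z^+)}\le Cs_Z^2H_Z.$$
For a bulk square, the Poincaré inequality gives an affine $l$. For a boundary piece, take $l=md$, where $m$ is the mean of $\nabla\psi\cdot\nabla d$ over $Z^+$. The normal component of $\nabla(\psi-l)$ has mean zero. Its tangential component and $\psi-l$ vanish on $\partial\Omega$. Applying the Poincaré inequality to these three functions gives the bound.

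The interior and boundary estimates for $\psi-l$ [13, Chapters 6 and 8], rescaled by $s_Z$, now give
$$s_ZN_Z\le CH_Z+Cr\sum_{Q\cap Z^+\ne\emptyset}|a_Q|.$$
The last sum has boundedly many terms and is empty for boundary pieces. The sets $Z^+$ have bounded overlap, so the first claim follows. It implies the second.

For the third claim, use $|v(x)|\le C+C\int_\Omega|Dv(x')|\,|x-x'|^{-1}dx'$ [13, Lemma 7.16]. Apply the second claim where $|x-x'|<r$ and the Cauchy–Schwarz inequality elsewhere. ∎

### A.5 Detecting the Inside

*Proof of Proposition 7.*

**Step 1: Discs.** Consider the bulk squares $Z$, with center $z$ and $s=r$. Consider also the nonempty intersections $Z$ of $b$-squares with $\{d<11b\}$, with any $z\in Z$ and $s=b$. Assign to them the discs $B_Z=B(p_z,C_1r)$ and $B_Z=B(\nabla\phi(z),C_1b)$, respectively. For large $C_1$ and then large $K$:

- (a) $\partial\varphi(Z)\subset B_Z$ and $\Delta\varphi(Z)\le Cs^2$;
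- (b) if $\partial\varphi(x_i)$ meets the doubled disc $2B_Z$, then $|x_i-z|<Ks$.

For $s=b$, these follow from Lemma 4 and (2). For $s=r$, they follow from Lemma 5 and (2), together with monotonicity of $\partial\varphi$ along rays from $z$. For $s=b$, the disc $B_Z$ is not contained in $\Omega'$, so it is never inside $\Gamma$.

Call a bulk square *full* if its disc is inside $\Gamma$. Let $U$ be the union of the full squares, and let $f_Q=1$ exactly when $Q$ is full.

**Step 2: Sets that are not full.** If $B_Z$ is not inside $\Gamma$, we claim that
$$\operatorname{tr}M(Z)\le Cs\,\ell(B(z,Ks)).$$
There are three cases.

- If $\Gamma$ misses $B_Z$, then $M(Z)=0$ by Lemma 3.
- If $\Gamma$ meets $B_Z$ and leaves $2B_Z$, its sides that meet $2B_Z$ have total length at least $s$. Then (b) gives $\ell(B(z,Ks))\ge s$, and (a) applies.
- If $\Gamma\subset2B_Z$, then (b) and $\sum_iw_i=0$ give $\operatorname{tr}M(Z)\le\chi=\sum_i(x_i-z)\times w_i\le Ks\,\ell(B(z,Ks))$.

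Summing, with $C_2=K+11$, we obtain
$$\operatorname{tr}M(\Omega\setminus U)+\operatorname{tr}M(\{d<11b\})\le C\mathcal E.\tag{A.3}$$

**Step 3: Full squares.** On a full square $Z$, we have $M=D^2\varphi$. Integration by parts and Lemma 5 give, for any smooth function $g$,
$$\Big|\int_Zg\,(dM-A\,dx)\Big|\le C\varepsilon r^2\big(\sup_Z|g|+r\sup_Z|\nabla g|\big).\tag{A.4}$$
With $g=1$, this gives $\operatorname{tr}M(Z)=r^2(\operatorname{tr}A(z)+\mathcal O(\varepsilon))$, and hence $|U|\le C\chi$. Bulk squares outside $\mathcal Q_r$ lie in $\{d<11b\}$, so (A.3) proves the first estimate in (10).

The disc of a full square lies in $\Omega'$ and contains at least $cnr^2$ points of $Y$ by (Y1). By (b), applied to its partner, each point of $Y$ lies in boundedly many such discs. Hence $I\ge cn|U|$, which completes (10).

**Step 4: Duality.** Take $a$, $v$ and $\psi$ as in Lemma A.1. Then $\int_U\mathcal L\psi=\sum r^2a_Qf_Q$. By (7), (8) and (A.4),
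$$\Big|\sum_Qr^2a_Q\big(\mathcal C(v_Q)-f_Q\big)\Big|\le C\varepsilon\sum_{Z\text{ full}}r^2N_Z+C\sum_{Z\text{ not full}}N_Z\operatorname{tr}M(Z),$$
where $Z$ ranges over the partition of Appendix A.4. By (a) and (A.3),
$$\sum_{Z\text{ not full}}\big(\operatorname{tr}M(Z)/s_Z\big)^2\le C\mathcal E.$$
The Cauchy–Schwarz inequality and Lemma A.1 therefore bound the preceding right side by $C(\varepsilon|U|^{1/2}+\mathcal E^{1/2})$. The supremum over $a$ gives (9). ∎

### A.6 The Total Squared Circulation

*Proof of Lemma 8.* We first integrate $T_s$ against $\mu_\theta$ over all transitions, using (5) and (8).

**The main term.** Let $G$ be the Dirichlet Green function of $\mathcal L$, and put
$$\Phi_z(x)=-\frac{\log\big((x-z)\cdot\widetilde A(z)^{-1}(x-z)\big)}{4\pi\sqrt{\det\widetilde A(z)}}.$$
Then $\mathcal L\Phi_z$ is the unit point mass at $z$ plus a function of size $\mathcal O(|x-z|^{-1})$, which is bounded in $L^{3/2}$. On $\partial\Omega$, we have $|\Phi_z|\le C(1+|\log d(z)|)$. The maximum estimate [13, Theorem 8.16] gives
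$$|G(\cdot,z)-\Phi_z|\le C(1+|\log d(z)|).$$

The probability density $g_Q$ is supported in $Q$ and bounded by $Cs^{-2}$. Since $\det\widetilde A=\rho^{-2}\det A$, a square with center $z$ satisfies
$$\int\psi_Q\,g_Q=\frac{\rho(z)}{2\pi\sqrt{\det A(z)}}\log\frac1s+\mathcal O(1+|\log d(z)|).$$
The function $\log d$ is integrable, and the squares cover $\Omega$ except for area $\mathcal O(b+s)$. The main terms of (5) therefore sum to
$$\frac n{2\pi}\log\frac1s\int_\Omega\frac{\operatorname{tr}A}{\sqrt{\det A}}\,\rho\,dx+\mathcal O(n).$$
The integral of this expression over $\theta$ is $2\kappa n\log(1/s)+\mathcal O(n)$.

**The remainder.** Take the supremum over $a$ in Lemma A.1, and use Jensen's inequality to pass from $\mathcal Q_r$ to $\mathcal Q_s$. For every $x$, this gives
$$\sum_{Q\in\mathcal Q_s}s^2|v_Q(x)|^2\le C\log n,\qquad\sum_{Q\in\mathcal Q_s}s^2|Dv_Q(x)|^2\le Cr^{-2}.$$
By Lemma 4 and (1), $\mathbb E\sum_i|y_{\sigma(i)}-\nabla\phi(x_i)|\le Cn\delta$. The remainders in (5) thus total at most $Cn(\delta/r)\sqrt{\log n}\le Cn\sqrt{\log n}$.

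**Samples that are not good.** By (7) and Lemma A.1, the same duality gives $T_s\le C\chi^2/r^2$ at every transition. Since $\chi\le Cn$, we have $T_s\le Cn^2\chi$. By (6), restricting to good $X$ changes the integral by $\mathcal O(1)$. ∎
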